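# Robust Ordering for the Loss-Averse Newsvendor with Nonconcave Utility

Claude

*Autonomous unpublished manuscript*

**Abstract** The value function of prospect theory is S-shaped, whereas the robust loss-averse newsvendor problem was solved by Yu, Zhai and Chen for a concave utility with two linear pieces. We study the same problem, in which only the mean and variance of a nonnegative demand are known, for an arbitrary continuous and strictly increasing utility. We obtain a single formula for the worst-case expected utility. For utilities that are concave on gains, we prove that the worst-case expected utility is unimodal in the order quantity for every mean and variance if and only if the utility of selling nothing is a concave function of the utility of selling out. Under this condition, a first-order condition is sufficient for global optimality. For the Tversky–Kahneman power utility with equal exponents, we determine the optimal order for every mean and variance, in terms of one tangent line and at most one monotone scalar equation. The rule of Yu, Zhai and Chen is the case of exponent one.

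**Keywords** Robust optimization · Newsvendor problem · Loss aversion · S-shaped utility

**Mathematics Subject Classification** 90B05 · 90C26 · 90C47

## 1 Introduction

In the prospect theory of Kahneman and Tversky [1], the value function has two features. A loss weighs more than a gain of the same size, and sensitivity to both gains and losses diminishes with their size. The second feature makes the function concave on gains and convex on losses. Its standard form, due to Tversky and Kahneman [2], is a power function with estimated exponent 0.88 on both sides and loss aversion level 2.25.

The newsvendor problem is a natural setting for such preferences, because one order decides between a profit and a loss. For a known demand distribution, loss aversion was studied by Schweitzer and Cachon [3] and Wang and Webster [4], and prospect theory by Nagarajan and Shechter [5]. When only the mean and variance are known, the risk-neutral max-min order is given by the rule of Scarf [6]; see also Gallego and Moon [7].

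Yu, Zhai and Chen [8] joined these two lines of work. For the utility equal to $z$ on gains and $\lambda z$ on losses, they found the worst-case expected utility in seven cases and the optimal order in five. Their method is related to the three-piece bound of Natarajan and Zhou [9]. A later paper [10] treats pricing and a quantity-oriented reference point.

Scarf's rule has also been extended to a mean–standard deviation criterion by Han, Du and Zuluaga [11], and to coherent distortion functionals by Li, Mao and Valimoradi [12]. These criteria are concave in the profit. In portfolio selection, worst-case expected utility under moment information was studied by Popescu [13], including nonconcave utilities, and by Natarajan, Sim and Uichanco [14]. Most recently, Li, Peng, Shao and Teo [15] combined utilities with distortions. They obtain global worst cases for convex piecewise-linear losses and necessary conditions for locally Lipschitz utilities. The power utility of [2] belongs to neither class.

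This leaves a basic question: what should a robust newsvendor order when the utility is not concave? The objective is then not concave in general, and the max-min problem may have no saddle point. Indeed, we shall see that the robust optimal order can be a strict local *minimizer* of expected utility under its own worst-case distribution.

We answer the question in three steps. To our knowledge, each is new.

1. For every continuous and strictly increasing utility, one formula gives the worst-case expected utility, and the optimal orders are the maximizers of an explicit function of one variable (Theorem 3.1).
2. For utilities that are concave on gains, we characterize when the robust objective is unimodal for every mean and variance. When it is, a critical-ratio equation certifies global optimality (Theorem 3.2).
3. For the power utility with equal exponents, we find the optimal order for every mean and variance (Theorem 3.3).

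We use standard moment duality [6, 16], as does [8]. The use of squared affine functions as bounds goes back to Cantelli's inequality and to Marshall and Olkin [17]. The main additional argument is a second-order estimate in which the worst-case distribution moves with the order, so that its intermediate profits stay fixed. This removes the curvature of the utility at those profits from the calculation. As in [8], there is no probability weighting and no shortage penalty.

Section 2 sets up the model, Sect. 3 states the results, Sect. 4 gives an example, and Sect. 5 concludes. The proofs are in the appendices.

## 2 Robust Newsvendor Model with General Utility

A newsvendor buys $q\ge0$ units at cost $c$, sells at price $p>c$, and salvages leftovers at $s<c$. The demand $D$ has a distribution in $\Gamma_+(\mu,\sigma^2)$, the set of distributions on $[0,\infty)$ with mean $\mu>0$ and variance $\sigma^2>0$. Put
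$$k:=\frac{c-s}{p-s}\in(0,1),\qquad \kappa:=\frac{k}{1-k}=\frac{c-s}{p-c}.$$
We choose the unit of money so that $p-s=1$. The profit is then $\min\{D,q\}-kq$.

Throughout, the utility $u:\mathbb R\to\mathbb R$ is **continuous and strictly increasing**. With $h_q(x):=u(\min\{x,q\}-kq)$, the model is
$$\max_{q\ge0}U(q),\qquad U(q):=\inf_{F\in\Gamma_+(\mu,\sigma^2)}E_F[h_q(D)].\tag{M}$$
The utilities of selling out and of selling nothing are
$$G(q):=u((1-k)q),\qquad L(q):=u(-kq).$$
Since $G$ is continuous and strictly increasing, we can write $L=\omega\circ G$, where $\omega$ is continuous and strictly decreasing on the interval $G([0,\infty))$.

Our main example is the utility of [2],
$$u(z)=\begin{cases}z^\alpha,&z\ge0,\\-\lambda(-z)^\beta,&z<0,\end{cases}\qquad 0<\alpha,\beta\le1,\quad\lambda\ge1.\tag{1}$$
When $\alpha=\beta$, a change in the unit of money only multiplies $u$ by a constant.

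*Remark 2.1* The model of [8] is (1) with $\alpha=\beta=1$, and that of [6] has $\lambda=1$ in addition. If $\beta<1$, then $U$ is not concave. Indeed, $U(0)=0$ and $U(q)<0$ for large $q$, so a concave $U$ would eventually decrease at least linearly. However, $U(q)\ge-\lambda(kq)^\beta$.

## 3 Newsvendor's Optimal Order Policy

We begin with the inner problem of (M). Its dual asks for the best parabola below $h_q$. Once the height of the vertex is fixed, a square root turns the parabola into a line, and the best line can be read from a concave majorant. We write $\widehat\varphi$ for the least concave majorant of a continuous function $\varphi$ on a compact interval.

**Theorem 3.1** *For $0\le y\le q$, define*
$$\varphi_{q,y}(x):=\sqrt{u(y-kq)-u(x-kq)},\qquad x\in[0,y],$$
*and*
$$V(q,y):=u(y-kq)-\max_{0\le x\le y}\frac{\sigma^2\,\widehat\varphi_{q,y}(x)^2}{\sigma^2+(\mu-x)^2},\qquad V(q):=V(q,q).\tag{2}$$

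(a) *For every $q\ge0$,*
$$U(q)=\max_{0\le y\le q}V(q,y),$$
*and the infimum in* (M) *is attained by a distribution with at most three atoms.*

(b) *If $U(q)\ge U(y)$ for all $y\in[0,q]$, then $U(q)=V(q)$. The functions $U$ and $V$ attain their maxima on $[0,\infty)$, with the same value and the same maximizers.*

The proof is in Appendix 1. The theorem allows any number of kinks, infinite marginal utility, and any fixed reference point.

We turn to the outer problem. Call a function on $[0,\infty)$ *unimodal* if, for some $0\le q^-\le q^+<\infty$, it is strictly increasing on $[0,q^-]$, constant on $[q^-,q^+]$, and strictly decreasing on $[q^+,\infty)$.

**Theorem 3.2** *Fix $k$, and let $u$ be concave on $[0,\infty)$.*

(a) *The following statements are equivalent:*

- (i) *$U$ is quasi-concave for all $\mu,\sigma>0$;*
- (ii) *$U$ is unimodal for all $\mu,\sigma>0$;*
- (iii) *$\omega$ is concave.*

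(b) *If $\omega$ is concave, then $V$ is also unimodal, with the same $q^-$ and $q^+$, and $V=U$ on $[0,q^+]$.*

(c) *Let $\omega$ be concave, let $q>0$, and let $F$ be a worst-case distribution at $q$ with at most three atoms. Suppose that $u$ has a finite positive derivative at $(1-k)q$ and at $x-kq$ for each atom $x<q$. Put*
$$\Delta:=(1-k)\,u'((1-k)q)\Pr\nolimits_F(D>q)-k\,E_F[u'(D-kq);\,D<q].\tag{3}$$
*If $\Delta>0$, then $q\le q^-$. If $\Delta<0$, then $q\ge q^+$. If $\Delta=0$, then $q$ is optimal; if moreover $F$ has an atom in $(0,q)$, then $q$ is the only optimal order.*

The proof is in Appendix 2.

When $u$ has a finite positive derivative away from zero, condition (iii) says that
$$q\longmapsto\frac{u'(-kq)}{u'((1-k)q)}\quad\text{is nondecreasing on }(0,\infty).$$
In words, the weight of a marginal loss relative to a marginal gain does not fall as the stakes grow.

Every concave $u$ satisfies (iii), because $L$ is then concave and decreasing and $G^{-1}$ is convex. For the utility (1), $\omega(t)$ is a negative multiple of $t^{\beta/\alpha}$. Hence **the robust objective for (1) is unimodal for every mean and variance exactly when $\beta\ge\alpha$**.

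For $\alpha=\beta$, the case estimated in [2], we can locate the optimal order. Exclude Scarf's case $\alpha=\lambda=1$, and let
$$\psi(w):=\sqrt{1-u(w)},\qquad -\kappa\le w\le1.$$
Lemma A.4 shows that $\widehat\psi>\psi$ on exactly one interval $(w_-,w_+)$, where $-\kappa\le w_-<0<w_+<1$. On this interval, $\widehat\psi$ is a line, which we write as
$$\ell(w)=A-B(w+\kappa).$$
The line is tangent to $\psi$ at $w_+$, and also at $w_-$ unless $w_-=-\kappa$. On the set $I:=[-\kappa,w_-]\cup[w_+,1)$, define
$$\theta(w):=\sqrt{\frac{\kappa u'(w)}{\alpha}},\qquad N(w):=\frac{u'(w)}{2(1-u(w))}\Big(\theta(w)+\frac1{\theta(w)}\Big),$$
$$R(w):=\theta(w)+(w+\kappa)N(w).$$
None of these quantities depends on $\mu$ or $\sigma$.

**Theorem 3.3** *Let $u$ be given by* (1) *with $\alpha=\beta$ and $(\alpha,\lambda)\ne(1,1)$, and put $r:=\mu/\sigma$. The function $R$ is strictly increasing on $I$, with $R(-\kappa)=\sqrt{\lambda\kappa^\alpha}$ and $R(w)\to\infty$ as $w\to1$. The optimal order $q^*$ is as follows.*

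Case 1: No order. *If $r\le\sqrt{\lambda\kappa^\alpha}$, then $q^*=0$ is optimal. It is the only optimal order if the inequality is strict.*

Case 2: Two-point distribution. *If $\sqrt{\lambda\kappa^\alpha}<r\le R(w_-)$ or $r\ge R(w_+)$, then*
$$q^*=(1+\kappa)\,\sigma N(w),\qquad\text{where } w\in I \text{ is the unique solution of } R(w)=r.\tag{4}$$

Case 3: Three-point distribution. *If $R(w_-)<r<R(w_+)$, then*
$$q^*=\frac{(2-\alpha)(1+\kappa)B\,(\mu^2+\sigma^2)}{(1-\alpha)A\mu+\sqrt{(1-\alpha)^2A^2\mu^2+\alpha(2-\alpha)(A^2-1)(\mu^2+\sigma^2)}}.\tag{5}$$

*In Cases 2 and 3, the optimal order and its worst-case distribution are unique.*

The proof is in Appendix 3.

*Remark 3.1* Let $\alpha<1$, and consider Case 2 with $w<0$. The worst-case distribution $F$ constructed in Appendix 3 gives the two profits $(1-k)q^*$ and $w(1-k)q^*$. The two terms of (3) have a common value $C>0$. Since $u''(z)=(\alpha-1)u'(z)/z$ and $-\kappa<w<0$,
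$$\frac{d^2}{dq^2}E_F[h_q(D)]\Big|_{q=q^*}=\frac{(1-\alpha)C}{q^*}\Big(\frac{\kappa}{|w|}-1\Big)>0.$$
So $q^*$ is a strict local minimizer of expected utility under $F$, and (M) has no saddle point. In particular, unimodality holds for the worst case although it fails for individual distributions.

For $\alpha=1$ we recover the rule of [8, Theorem 3.2]. There, the cases with a positive order are selected by substituting each candidate into a system of inequalities. Here they are intervals of $\mu/\sigma$. We also determine when stronger loss aversion raises the order, an effect observed numerically in [8].

**Corollary 3.1** *Let $\alpha=\beta=1$, $\lambda>1$ and $\vartheta:=\sqrt{\lambda\kappa}$. Put*
$$e:=\begin{cases}1/\sqrt\lambda,&\kappa\ge1-1/\lambda,\\ \sqrt{1+\lambda\kappa}-\sqrt{(\lambda-1)\kappa},&\kappa<1-1/\lambda,\end{cases}$$
$$r_-:=\vartheta+\frac{(\kappa-1+1/\lambda)_+(1+\vartheta^2)}{2\vartheta},\qquad r_+:=\sqrt\kappa+\frac{(1+\kappa-e^2)(1+\kappa)}{2e^2\sqrt\kappa}.$$
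*Then an optimal order is*
$$q^*=\begin{cases}0,&r\le\vartheta,\\[3pt] \dfrac{\lambda(1+\kappa)}{1+\lambda\kappa}\Big[\mu+\dfrac\sigma2\Big(\dfrac1\vartheta-\vartheta\Big)\Big],&\vartheta<r\le r_-,\\[8pt] (1+\kappa)\sqrt{\dfrac{\mu^2+\sigma^2}{(1+\kappa+e^2)^2-4e^2}},&r_-<r<r_+,\\[8pt] \mu+\dfrac\sigma2\Big(\dfrac1{\sqrt\kappa}-\sqrt\kappa\Big),&r\ge r_+.\end{cases}$$
*For $r\notin\{\vartheta,r_-,r_+\}$, we have $\partial q^*/\partial\lambda>0$ if and only if one of the following holds:*

- *$\vartheta<r<r_-$ and $4\vartheta r>\vartheta^4+4\vartheta^2-1$;*
- *$r_-<r<r_+$ and $\kappa>1-1/\lambda$.*

The proof is in Appendix 4.

## 4 Numerical Example

We illustrate the effect of diminishing sensitivity with parameters for which the tangent line is rational. Take $\kappa=1$, $\alpha=\beta=1/2$ and $\lambda=\sqrt{1792/405}\approx2.10$. Then
$$w_-=-\frac{35}{256},\qquad w_+=\frac{225}{256},\qquad A=\frac{541}{240},\qquad B=\frac{16}{15}.$$
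The three thresholds for $\mu/\sigma$ in Theorem 3.3 are approximately $1.45$, $4.32$ and $17.07$. Table 1 compares the optimal order with the orders of [8], for the same $\lambda$, and of [6].

**Table 1** Optimal orders for $\mu=1000$

| $\sigma$ | Case of Theorem 3.3 | $\alpha=1/2$ | $\alpha=1$ [8] | Risk-neutral [6] |
|---|---|---|---|---|
| 100 | 3 | 1005.1 | 1000 | 1000 |
| 200 | 3 | 1028.0 | 1000 | 1000 |
| 330.35 | 2, with $w\approx-1/4$ | 859.8 | 1024.6 | 1000 |

Diminishing sensitivity can move the order in either direction. In the last row, the piecewise-linear model orders more than Scarf's quantity, while the S-shaped model orders about 14% less. That row is also an instance of Remark 3.1.

## 5 Conclusions

We have extended the robust loss-averse newsvendor model beyond concave utility. The findings are as follows.

1. For any continuous and strictly increasing utility, the optimal orders are the maximizers of the function $V$ in (2).
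2. For a utility that is concave on gains, the objective is unimodal for all means and variances exactly when $\omega$ is concave. This condition involves only the two extreme outcomes of an order.
3. For the power utility with equal exponents, the form of the optimal order is decided by three thresholds on $\mu/\sigma$.

Concavity on gains is an assumption of Theorem 3.2, and we do not claim that it is necessary. For power utilities with $\beta<\alpha$, Theorem 3.1 still applies, but a global search over $q$ may be needed. Shortage penalties and probability weighting are natural subjects for further work.

## Appendix 1

For a polynomial $P$ of degree at most two, the value $E_F[P(D)]$ is the same for all $F\in\Gamma_+(\mu,\sigma^2)$. We denote it by $EP$. Call $P$ *admissible at $q$* if
$$P(x)=\tau-a(x-b)^2\ \text{ with } a,b>0,\qquad\text{and}\qquad P\le h_q\ \text{ on }[0,\infty).$$
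We call $\tau$ its *height*. Every admissible $P$ satisfies $EP\le U(q)$. Put
$$\rho(x):=\frac{\sigma^2}{\sigma^2+(\mu-x)^2}.$$

**Lemma A.1** *Let $q>0$. There is an admissible $P$ with $EP=U(q)$, and its height is $u(y-kq)$ for some $y\in(0,q]$. Every worst-case distribution is concentrated on $\{P=h_q\}$, and one with at most three atoms exists.*

*Proof* The distributions on $[0,\infty)$ with mean $\mu$ and second moment at most $\mu^2+\sigma^2$ form a weakly compact set. Since $h_q$ is bounded and continuous, its expectation has a minimizer $F$ on this set. As $\mu>0$, we have $E_F[h_q]>h_q(0)$.

Under the distribution on $\{0,n\}$ with mean $\mu$, the expectation of $h_q$ tends to $h_q(0)$ as $n\to\infty$. If the second-moment constraint were slack at $F$, mixing in a little of this distribution, for large $n$, would lower the objective. Hence $F\in\Gamma_+(\mu,\sigma^2)$, the infimum in (M) is attained, and $U(q)>h_q(0)$.

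Now regard the infimum of $E[h_q]$ as a function of the first two moments. It is convex and bounded on the set of moment pairs of distributions on $[0,\infty)$. The point $(\mu,\mu^2+\sigma^2)$ is interior to this set, so the function has an affine minorant that is exact there. Evaluating the minorant at the pairs $(x,x^2)$ gives a polynomial $P\le h_q$ of degree at most two with $EP=U(q)$.

On $[0,\infty)$, this polynomial is bounded above. It is not nonincreasing there, since $EP>h_q(0)\ge P(0)$. Hence it is admissible. Its height satisfies $h_q(0)<\tau\le h_q(b)$, which gives $y$.

A worst-case distribution has $E[h_q-P]=0$, so it is concentrated on the compact set $K=\{x\ge0:P(x)=h_q(x)\}$. Thus $(\mu,\mu^2+\sigma^2)$ lies in the convex hull of $\{(x,x^2):x\in K\}$. Carathéodory's theorem gives a worst-case distribution with at most three atoms. □

**Lemma A.2** *Let $0<y\le q$. Then $V(q,y)$ is the maximum of $EP$ over the polynomials admissible at $q$ with height $\tau=u(y-kq)$.*

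*Proof* Write $\varphi=\varphi_{q,y}$ and $M=\max_{[0,y]}\rho\,\widehat\varphi^{\,2}>0$.

Let $P$ be admissible with height $\tau$. From $\tau\le h_q(b)$ we get $b\ge y$. On $[0,y]$, the line $\sqrt a\,(b-x)$ therefore majorizes $\varphi$, and hence also $\widehat\varphi$. By the Cauchy–Schwarz inequality,
$$\rho(x)\,\widehat\varphi(x)^2\le a\,\rho(x)\big((b-\mu)+(\mu-x)\big)^2\le a\big((b-\mu)^2+\sigma^2\big)=\tau-EP.$$
So $EP\le\tau-M=V(q,y)$.

Conversely, let $M$ be attained at $x_0$. The concave function $\widehat\varphi$ lies below the differentiable function $\sqrt{M/\rho}$ and touches it at $x_0$. It therefore lies below the tangent to that function at $x_0$, namely
$$\ell_0(x)=\sqrt{M\rho(x_0)}\,\Big(1+\frac{(\mu-x_0)(\mu-x)}{\sigma^2}\Big).$$

Suppose that $x_0\ge\mu$. Then $\ell_0$ is nondecreasing, so $\widehat\varphi(x_0)\ge\ell_0(0)\ge\varphi(0)$. This is impossible, because $\widehat\varphi(x_0)$ is an average of values of the strictly decreasing function $\varphi$ at points with mean $x_0>0$. Hence $x_0<\mu$, and $\ell_0$ is decreasing with a positive zero.

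Let $P=\tau-\ell_0^2$. On $[0,y]$ we have $P\le\tau-\varphi^2=h_q$, and on $[y,\infty)$ we have $P\le\tau\le h_q$. So $P$ is admissible. Finally, $E[\ell_0(D)^2]=M$, so $EP=V(q,y)$. □

*Proof of Theorem 3.1* (a) The case $q=0$ is trivial. For $q>0$, the claim follows from Lemmas A.1 and A.2 and from $V(q,0)=h_q(0)\le U(q)$.

(b) We have $U(0)=V(0)$. For $q>0$, take $P$ and $y$ from Lemma A.1. If $y<q$, then for all $x\ge0$,
$$P(x)\le\min\{\tau,h_q(x)\}=u(\min\{x,y\}-kq)<h_y(x).$$
Integration against a worst-case distribution at $y$ gives $U(q)<U(y)$. Under the hypothesis of (b) we thus have $y=q$, and $U(q)=V(q)$ by Lemma A.2.

The function $U$ is continuous, since $u$ is uniformly continuous on compact sets. Let $F_0$ be the member of $\Gamma_+(\mu,\sigma^2)$ supported on $\{0,\mu+\sigma^2/\mu\}$. It shows that
$$U(q)\le u(\mu+\sigma^2/\mu-kq)<u(0)=U(0)$$
for large $q$. So $U$ attains its maximum. Since $V\le U$, with equality at every maximizer of $U$, the last assertion follows. □

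## Appendix 2

We first derive local upper bounds for $U$. Assume that $u$ is concave on $[0,\infty)$ and that $\omega$ is concave. Fix $q_0>0$, a worst-case distribution $F$ at $q_0$ with at most three atoms, and $P(x)=\tau-a(x-b)^2$ from Lemma A.1. Write $G_0=G(q_0)$. By concavity and strict monotonicity, there are $\gamma,\delta>0$ such that, for all $q\ge0$,
$$G(q)\le G_0+\gamma(q-q_0),\qquad L(q)\le L(q_0)-\delta\,(G(q)-G_0).\tag{6}$$

At $x=q_0$, the function $h_{q_0}$ has a positive left derivative and a zero right derivative. So $P$ cannot touch it there, and $q_0$ is not an atom of $F$. At an atom above $q_0$ we must have $P'=0$. Such an atom therefore equals $b$, and then $\tau=G_0$.

Let $m_0$ and $m_+$ be the masses of $F$ at $0$ and above $q_0$. Call the atoms in $(0,q_0)$ *middle atoms*.

**Lemma A.3**

1. *If $F$ has no middle atom, then $U(q)\le U(q_0)+(m_+-\delta m_0)(G(q)-G_0)$ for all $q\ge0$.*
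2. *If $F$ has a middle atom and $m_+\le\delta m_0$, then $U(q)<U(q_0)$ for all $q>q_0$.*
3. *If $F$ has a middle atom and $m_+>\delta m_0$, then near $q_0$ there is a smooth function $f\ge U$ with $f(q_0)=U(q_0)$ such that $f'(q_0)=0$ implies $f''(q_0)<0$. Under the differentiability assumption of Theorem 3.2(c), $f'(q_0)=\Delta$.*

*Proof* For parts 1 and 2, we use $U(q)\le E_F[h_q]$. By (6) and $h_q\le G(q)$, the contribution of the atoms at $0$ and above $q_0$ exceeds its value at $q_0$ by at most $(m_+-\delta m_0)(G(q)-G_0)$. The contribution of each middle atom is strictly smaller for $q>q_0$ than at $q_0$. Both parts follow.

In part 3 we have $m_+>0$. So either there is one middle atom, or there are two and $m_0=0$. In each case we construct distributions $F_q\in\Gamma_+(\mu,\sigma^2)$ for $q$ near $q_0$, with $F_{q_0}=F$, and bound
$$J(q):=E_{F_q}[h_q]\ge U(q).$$

*Case 1: One middle atom $x$.* Put $z=x-kq_0$. Let $\bar\mu$ and $\bar\sigma^2>0$ be the mean and variance of $F$ conditional on $D>0$, and let $d=d(q):=\bar\mu-z-kq>0$. Let $F_q$ have mass $m_0$ at $0$, mass
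$$m(q):=(1-m_0)\frac{d^2}{d^2+\bar\sigma^2}$$
at $\bar\mu+\bar\sigma^2/d$, and the remaining mass at $z+kq$. This preserves both moments, and
$$J(q)=m_0L(q)+(1-m_0)u(z)+m(q)\big(G(q)-u(z)\big).$$

Near $q_0$ we have $m(q)>\delta m_0$. Applying the second inequality in (6), and then the first, gives
$$J(q)\le f(q):=C_0+\big(m(q)-\delta m_0\big)\big(G_0-u(z)+\gamma(q-q_0)\big),$$
where $C_0=m_0L(q_0)+\delta m_0(G_0-u(z))+(1-m_0)u(z)$. Equality holds at $q_0$, and both factors are positive near $q_0$.

We have
$$(\log m)''=k^2\Big[-\frac2{d^2}-\frac2{d^2+\bar\sigma^2}+\frac{4d^2}{(d^2+\bar\sigma^2)^2}\Big]<0.$$
Therefore $(m-\delta m_0)m''\le\max\{0,mm''\}\le(m')^2$, so the first factor is log-concave. The second factor is affine and nonconstant. Thus $(\log(f-C_0))''<0$, and $f'(q_0)=0$ implies $f''(q_0)<0$.

*Case 2: Two middle atoms $x_1<x_2$.* Put
$$d=b-\mu>0,\qquad y_i=b-x_i>0,\qquad S=\frac1{y_1}+\frac1{y_2},\qquad\eta=\frac{dS}{m_+},$$
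and let $\varepsilon=k(q-q_0)$. Let $F_q$ have atoms $x_1+\varepsilon$, $x_2+\varepsilon$ and $b+(1+\eta)\varepsilon$. The moments determine the masses, which are positive for small $\varepsilon$.

Under $F_q$, the variable $X=D-\varepsilon$ has mean $\mu-\varepsilon$, variance $\sigma^2$, and atoms $x_1,x_2,b+\eta\varepsilon$. Computing $E[(X-x_1)(X-x_2)]$ shows that the largest atom has mass
$$m(\varepsilon)=\frac{\sigma^2+(\mu-\varepsilon-x_1)(\mu-\varepsilon-x_2)}{(y_1+\eta\varepsilon)(y_2+\eta\varepsilon)}.$$
Hence $m(0)=m_+$ and
$$m'(0)=-S+\frac{2d}{y_1y_2}-m_+\eta S.$$
Since $h_q(x_i+\varepsilon)=u(x_i-kq_0)=P(x_i)$, inequality (6) gives
$$\begin{aligned}J(q)&=E[P(X)]+m(\varepsilon)\big(G(q)-P(b+\eta\varepsilon)\big)\\&\le G_0-a\big((d+\varepsilon)^2+\sigma^2\big)+m(\varepsilon)\Big(\frac{\gamma\varepsilon}k+a\eta^2\varepsilon^2\Big)=:g(\varepsilon),\end{aligned}$$
with equality at $\varepsilon=0$. Put $f(q)=g(k(q-q_0))$.

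If $g'(0)=0$, then $\gamma/k=2ad/m_+$. Consequently,
$$\frac{g''(0)}{2a}=-1+\frac{2d}{m_+}m'(0)+m_+\eta^2=-1-\frac{2dS}{m_+}-\frac{d^2}{m_+}\Big(\frac1{y_1}-\frac1{y_2}\Big)^2<0.$$

*The derivative of $f$.* In both cases,
$$J(q)=U(q_0)+E_{F_q}[h_q-P].$$
Under the assumption of Theorem 3.2(c), differentiate this at $q_0$. The changes in the masses contribute nothing, because $h_{q_0}=P$ at the atoms. The motions of the atoms contribute nothing, because $h_{q_0}'=P'$ at the positive atoms and an atom at $0$ does not move. Hence $J'(q_0)=\Delta$. Since $f\ge J$ with equality at $q_0$, also $f'(q_0)=\Delta$. □

*Proof of Theorem 3.2* (a) Clearly (ii) implies (i).

*(iii) implies (ii).* We claim that every local minimizer $q_0>0$ of $U$ is a global maximizer. At such a point, part 2 of Lemma A.3 cannot apply. Neither can part 3, since $q_0$ would be a local minimizer of $f$, giving $f'(q_0)=0$ and $f''(q_0)\ge0$. So part 1 applies. Local minimality forces $m_+=\delta m_0$, and then $U\le U(q_0)$ everywhere. This proves the claim.

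Suppose that $q_1<q_2<q_3$ and $U(q_2)\le\min\{U(q_1),U(q_3)\}$. The minimum of $U$ on $[q_1,q_3]$ is then attained in the interior. By the claim, $U$ equals its global maximum on all of $[q_1,q_3]$.

Let $q^-$ and $q^+$ be the least and greatest maximizers of $U$. Taking $q_3=q^-$ shows that $U$ is strictly increasing on $[0,q^-]$. Taking $q_1=q^+$ shows that it is strictly decreasing on $[q^+,\infty)$. Taking $(q_1,q_3)=(q^-,q^+)$ shows that it is constant in between.

*(i) implies (iii).* Fix $t\in(0,1)$, and let $\mu\to\infty$ with $\sigma^2/(\mu^2+\sigma^2)=t$. For $\mu>q$,
$$G(q)-\rho(q)\big(G(q)-L(q)\big)\le V(q)\le U(q)\le tL(q)+(1-t)G(q).$$
The first inequality holds because $\widehat\varphi_{q,q}\le\varphi_{q,q}(0)$ and $\rho$ increases on $[0,q]$. The last comes from the distribution $F_0$ of Appendix 1.

Since $\rho(q)\to t$, the function $tL+(1-t)G$ is a pointwise limit of quasi-concave functions, and so is quasi-concave. Hence $v\mapsto\omega(v)+Cv$ is quasi-concave for every $C>0$. Given $v_1<v_2$, choose $C>0$ so that this function has equal values at $v_1$ and $v_2$. Quasi-concavity then says that $\omega$ lies above its chord on $[v_1,v_2]$. So $\omega$ is concave.

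(b) Theorem 3.1(b) gives $V=U$ on $[0,q^+]$. Also, $V(q)\le U(q)<V(q^+)$ for $q>q^+$. It remains to compare $V(q_1)$ and $V(q_2)$ for $q^+<q_1<q_2$.

Let $P_1$ be admissible at $q_1$ with $EP_1=U(q_1)$. Let $P_2$ be admissible at $q_2$ with height $G(q_2)$ and $EP_2=V(q_2)$. Both lie below $u(x-kq_1)$ for $x\ge0$. The height of $P_1$ is at most $G(q_1)$, and that of $P_2$ exceeds $G(q_1)$.

By continuity, $P=tP_1+(1-t)P_2$ has height $G(q_1)$ for some $t\in(0,1]$. This $P$ is admissible at $q_1$. Since $U(q_1)>U(q_2)\ge V(q_2)$, Lemma A.2 yields
$$V(q_1)\ge tU(q_1)+(1-t)V(q_2)>V(q_2).$$

(c) Write $q_0$ for the given order. The function $q\mapsto E_F[h_q]$ majorizes $U$, agrees with it at $q_0$, and has derivative $\Delta$ there. If $\Delta>0$, then $U<U(q_0)$ immediately to the left of $q_0$, so $q_0\le q^-$. The case $\Delta<0$ is symmetric.

Let $\Delta=0$. From (6) we get $\gamma=G'(q_0)$, and $\delta\gamma=-L'(q_0)$ when $m_0>0$. Thus
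$$0=\Delta=\gamma(m_+-\delta m_0)-k\,E_F[u'(D-kq_0);\,0<D<q_0].$$
If there is no middle atom, then $m_+=\delta m_0$, and $q_0$ is optimal by part 1 of Lemma A.3. Otherwise $m_+>\delta m_0$, and part 3 shows that $q_0$ is a strict local maximizer of $U$. By unimodality, $q^-=q_0=q^+$. □

## Appendix 3

In this appendix, $u$ is as in Theorem 3.3.

**Lemma A.4** *The set $\{\widehat\psi>\psi\}$ is an interval $(w_-,w_+)$ with $-\kappa\le w_-<0<w_+<1$. The line $\ell$ that equals $\widehat\psi$ there majorizes $\psi$ and touches it only at $w_\pm$. It is tangent at $w_+$, and also at $w_-$ if $w_->-\kappa$. For $w\in(-\kappa,w_-)\cup(w_+,1)$, the tangent at $w$ majorizes $\psi$ and touches it only at $w$.*

*Proof* On $[-\kappa,0]$, the function $1-u$ is concave and strictly decreasing, so $\psi$ is strictly concave. On $(0,1)$, the sign of $\psi''(w)$ is that of
$$2(1-\alpha)-(2-\alpha)w^\alpha,$$
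which is strictly decreasing in $w$.

No line majorizing $\psi$ touches it at $0$. For $\alpha<1$, this is because the left derivative of $\psi$ there is $-\infty$. For $\alpha=1$, the left derivative $-\lambda/2$ is smaller than the right derivative $-1/2$. So $0$ lies in a maximal interval $(w_-,w_+)$ on which $\widehat\psi>\psi$. On this interval, $\widehat\psi$ is a line $\ell$, which majorizes $\psi$ and touches it at $w_\pm$.

Since $\psi'(1-)=-\infty$, we have $w_+<1$. Hence $\ell$ is tangent at $w_+$ and $\psi''(w_+)\le0$, so $\psi$ is strictly concave on $[w_+,1]$. Likewise, $\ell$ is tangent at $w_-$ if $w_->-\kappa$.

Replacing $\psi$ by $\ell$ on $[w_-,w_+]$ therefore gives a concave function, which must be $\widehat\psi$. The assertions about contact points follow from strict concavity outside this interval. □

*Proof of Theorem 3.3* The distribution $F_0$ of Appendix 1 gives
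$$U(q)\le((1-k)q)^\alpha\,\frac{\mu^2-\lambda\kappa^\alpha\sigma^2}{\mu^2+\sigma^2}.$$
Since $U(0)=0$, this proves Case 1. For the other cases we construct pairs $(q,F)$ to which Theorem 3.2(c) applies.

*Step 1: A certificate.* For $q>0$, put $W=(1+\kappa)D/q-\kappa$. Then
$$h_q(D)=((1-k)q)^\alpha\,u(\min\{W,1\}).$$
Let $\ell_1$ be one of the majorizing lines of Lemma A.4. It is decreasing and positive at $1$, so its zero $\zeta$ exceeds $1$. Call a distribution of $W$ *balanced* if, for such a line, it is concentrated on $\{\ell_1=\psi\}\cup\{\zeta\}$ and
$$\alpha\Pr(W=\zeta)=\kappa\,E[u'(W);\,W<1].\tag{7}$$
Its *ratio* is $(E[W]+\kappa)/\operatorname{sd}(W)$, where $\operatorname{sd}$ is the standard deviation.

Suppose that a balanced distribution has ratio $\mu/\sigma$ and an atom in $(-\kappa,1)$. Set
$$q=\frac{(1+\kappa)\sigma}{\operatorname{sd}(W)},\qquad D=\frac{q\,(W+\kappa)}{1+\kappa}.\tag{8}$$
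The distribution $F$ of $D$ then belongs to $\Gamma_+(\mu,\sigma^2)$.

The parabola $1-\ell_1(w)^2$ lies below $u(\min\{w,1\})$ on $[-\kappa,\infty)$. The two touch exactly on $\{\ell_1=\psi\}\cup\{\zeta\}$, so $F$ is a worst-case distribution at $q$. It is the only one, because the contact set has at most three points and the moments determine their masses.

Equation (7) says that $\Delta=0$. No atom of $W$ is zero, so the differentiability assumption holds. By Theorem 3.2(c), $q$ is the unique optimal order.

It follows that **two balanced distributions with the same ratio, each having an atom in $(-\kappa,1)$, coincide.** Indeed, for a pair $(\mu,\sigma)$ with that ratio, they give the same $q$ and the same $F$.

*Step 2: A path of balanced distributions.* The tangent to $\psi$ at $w$ vanishes at $w+T(w)$, where
$$T(w):=\frac{2(1-u(w))}{u'(w)}.$$
For $w\in I\setminus\{-\kappa\}$, let $H_w$ have mass $1/(1+\theta(w)^2)$ at $w$ and the remaining mass at $w+T(w)$. This distribution is balanced. Its standard deviation is $1/N(w)$ and its mean is $w+\theta(w)/N(w)$. Hence its ratio is $R(w)$.

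Let $H_-$ have mass $1/(1+\theta(w_-)^2)$ at $w_-$ and the remaining mass at the zero of $\ell$. If $w_->-\kappa$, then $H_-=H_{w_-}$. If $w_-=-\kappa$, its ratio is $\theta(-\kappa)=R(-\kappa)$. In both cases, it is balanced with ratio $R(w_-)$. Mixtures of $H_-$ and $H_{w_+}$ are also balanced, since both use the line $\ell$ and (7) is linear.

Now traverse, in this order,

- the distributions $H_w$ for $-\kappa<w\le w_-$;
- the mixtures $(1-t)H_-+tH_{w_+}$ for $0<t<1$;
- the distributions $H_w$ for $w_+\le w<1$.

This is a path of distinct balanced distributions, parametrized by an open interval, and each has an atom in $(-\kappa,1)$. The ratio is continuous along the path. It tends to $R(-\kappa)=\sqrt{\lambda\kappa^\alpha}$ at the start, and to infinity at the end because $N(w)\to\infty$ as $w\to1$.

By Step 1, the ratio is injective along the path. It is therefore strictly increasing, with range $(\sqrt{\lambda\kappa^\alpha},\infty)$. This proves the assertions about $R$ and about uniqueness. On the first and third parts of the path, (8) is formula (4).

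*Step 3: The three-point formula.* Consider the mixture with ratio $\mu/\sigma$. Put
$$X=W+\kappa=\frac{(1+\kappa)D}{q},\qquad \Pi(X)=1-(A-BX)^2.$$
At an atom $w\in\{w_-,w_+\}$, we have $\Pi(X)=u(w)$, and either $\Pi'(X)=u'(w)$ or $X=0$. Since $wu'(w)=\alpha u(w)$, it follows that
$$\alpha\Pi(X)-X\Pi'(X)=-\kappa u'(w).$$
At the largest atom, the left-hand side equals $\alpha$. Thus (7) gives $E[\alpha\Pi(X)-X\Pi'(X)]=0$, that is,
$$\alpha(A^2-1)q^2+2(1-\alpha)(1+\kappa)AB\mu\,q-(2-\alpha)(1+\kappa)^2B^2(\mu^2+\sigma^2)=0.$$
As $A\ge\psi(-\kappa)>1$, this equation has exactly one positive root, which is (5). □

## Appendix 4

*Proof of Corollary 3.1* We first identify $\ell$. In both cases $0<e<1$; in the second case, $e<1$ is equivalent to $\kappa<4(\lambda-1)$, which holds. The tangent to $\sqrt{1-w}$ at $1-e^2$ is
$$\ell_1(w)=\frac{1+e^2-w}{2e},$$
and it majorizes $\psi$ on $[0,1]$.

If $\kappa\ge1-1/\lambda$, then
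$$\ell_1(w)^2-(1-\lambda w)=\frac\lambda4\Big(w+1-\frac1\lambda\Big)^2.$$
So $\ell_1$ also majorizes $\psi$ on $[-\kappa,0]$, and touches it at $-(1-1/\lambda)$.

If $\kappa<1-1/\lambda$, then $\ell_1(-\kappa)=\sqrt{1+\lambda\kappa}=\psi(-\kappa)$. The inequality $\ell_1'\ge\psi'(-\kappa)$ reduces to $\lambda\kappa\le\lambda-1$, which holds. By concavity, $\ell_1$ again majorizes $\psi$ on $[-\kappa,0]$.

In both cases, $\ell_1$ touches $\psi$ on each side of zero, so $\ell_1=\ell$. Therefore
$$w_+=1-e^2,\qquad w_-=-\min\{\kappa,1-1/\lambda\},\qquad A=\frac{1+\kappa+e^2}{2e},\qquad B=\frac1{2e}.$$
Substitution gives $R(w_\pm)=r_\pm$, and (5) becomes the third formula for $q^*$.

For $w<0$, we have $\theta(w)=\vartheta$ and $(1/\lambda-w)N(w)=(\vartheta+1/\vartheta)/2$. Hence $R(w)=r$ implies
$$\Big(\kappa+\frac1\lambda\Big)N(w)=r+\frac12\Big(\frac1\vartheta-\vartheta\Big),$$
and (4) becomes the second formula. For $w>0$, the same calculation with $\lambda$ replaced by $1$ gives the fourth.

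It remains to differentiate in $\lambda$. The first and fourth formulas do not depend on $\lambda$. The second equals
$$\frac{(1+\kappa)\sigma}{\kappa}\cdot\frac{\vartheta^2r+\vartheta(1-\vartheta^2)/2}{1+\vartheta^2},$$
whose derivative in $\vartheta$ has the sign of $4\vartheta r+1-4\vartheta^2-\vartheta^4$. The third equals
$$(1+\kappa)\sqrt{\frac{\mu^2+\sigma^2}{(1+\kappa+1/\lambda)^2-4/\lambda}}\qquad\text{if }\kappa\ge1-\frac1\lambda,$$
and
$$\frac{\sqrt{\mu^2+\sigma^2}}2\Big(\sqrt{1+\frac1{\lambda\kappa}}+\sqrt{1-\frac1\lambda}\Big)\qquad\text{if }\kappa\le1-\frac1\lambda.$$
The derivative of each expression in $\lambda$ has the sign of $\kappa-1+1/\lambda$. □
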